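# A Short Proof of Strong Convergence of a Halpern-Type Scheme for Split Feasibility Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu studied a Halpern-type scheme for consistent split feasibility problems in $p$-uniformly convex and uniformly smooth Banach spaces. Under control conditions on the weights and step sizes, he showed that it converges strongly to the Bregman projection of the anchor onto the solution set. We give a short proof of this theorem, consisting of an estimate for one step of the scheme and an elementary penalty inequality. The proof needs no preliminary bound on the iterates, no subsequences of them, and no lemma of Maingé type. It keeps Shehu's step-size range and weakens his conditions on the weights.

## 1. Introduction

Let $1<q\le 2\le p<\infty$ with $\frac1p+\frac1q=1$. Throughout, $E_1$ and $E_2$ are $p$-uniformly convex and uniformly smooth real Banach spaces, $C\subset E_1$ and $Q\subset E_2$ are nonempty closed convex sets, and $A:E_1\to E_2$ is bounded and linear. The split feasibility problem (SFP) asks for a point of
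$$\Omega:=\{x\in C: Ax\in Q\}.\tag{1}$$

The problem goes back to Censor and Elfving [5], and Byrne [3] proposed the CQ algorithm for it. Schöpfer, Schuster and Louis [13] carried that algorithm to Banach spaces and obtained weak convergence when the duality mapping is weakly sequentially continuous. Wang [16] obtained strong convergence by adding a projection onto two half-spaces at each step.

Shehu [14], extending Hilbert space work of Deepho and Kumam [8], used an anchor $u$ in the manner of Halpern [9] instead. In the notation of Section 2, his scheme is
$$\begin{cases}y_n=J^{-1}\big(Jx_n-t_nA^*\tilde J(Ax_n-P_QAx_n)\big),\\[2pt] x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+\beta_nJx_n+\gamma_nJy_n\big),\qquad n\ge1.\end{cases}\tag{2}$$

**Theorem 1.1** (Shehu [14, Theorem 3.1]). *Let $\Omega\neq\emptyset$ and $u,x_1\in C$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, with $\sup_n\alpha_n<1$, and assume*

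- *(a) $\alpha_n\to0$;*
- *(b) $\sum_n\alpha_n=\infty$;*
- *(c) $0<t\le t_n\le k<\big(q/(C_q\|A\|^q)\big)^{1/(q-1)}$;*
- *(d) $0<\liminf\gamma_n\le\limsup\gamma_n<1$.*

*Then the sequence $\{x_n\}$ given by (2) converges in norm to $\Pi_\Omega u$.*

The proof in [14] follows the usual pattern for such results. With $x^*=\Pi_\Omega u$, one bounds the iterates, shows that residuals vanish, locates weak cluster points, estimates the upper limit of a pairing with $Ju-Jx^*$, and applies Xu's lemma on real sequences [18]. This is done once when $\Delta_p(x_n,x^*)$ is eventually nonincreasing, and again along Maingé's indices [11] when it is not.

Aoyama, Kimura and Kohsaka [1] use this pattern to prove a general theorem for the normalized duality mapping. Saejung and Yotkaew [12] shorten it by moving the two cases into a lemma on real sequences; see also [2, Lemma 3.1]. In Hilbert spaces the two cases can be avoided by absorbing the residual, divided by $\alpha_n$, into the error term of Xu's lemma, a device we recall from Yao, Postolache and Liou [19]. The versions known to us still bound the iterates first and then estimate the pairing along subsequences.

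**Question.** Can Theorem 1.1 be proved without this analysis of the orbit?

We show that it can. One step of (2) is governed by the value at $x_{n+1}$ of the penalized function
$$\Delta_p(u,\cdot)+\lambda_n\operatorname{dist}(A\,\cdot\,,Q)^p,\qquad\lambda_n\to\infty .$$
For large $n$, this function is at least $\Delta_p(u,x^*)-\varepsilon$ at *every* point of $C$. We therefore need to know nothing about $x_{n+1}$ except that it lies in $C$.

The ingredients are classical. The one-step estimate is a mirror descent computation with the three-point identity of Chen and Teboulle [6]. The lower bound is the basic fact behind exterior penalty methods. Slowly vanishing terms are treated as a selection mechanism in hierarchical minimization by Cabot [4] and Solodov [15]. Our contribution is to combine these ideas so that the analysis of the orbit becomes unnecessary.

## 2. Preliminaries

We use the following standard facts (see [7, 10, 13]). The spaces $E_1,E_2$ are reflexive. On each of them the function $\frac1p\|\cdot\|^p$ is differentiable. Its derivative is the duality mapping, written $J$ on $E_1$ and $\tilde J$ on $E_2$. It satisfies
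$$\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q,$$
and likewise for $\tilde J$. The mapping $J$ is a bijection onto $E_1^*$, and $J^{-1}$ is the duality mapping of $E_1^*$ with exponent $q$.

The Bregman distance on $E_1$ is
$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
It is convex and continuous in $y$. Expanding the right-hand side below gives the three-point identity
$$\langle Jx-Jy,\,z-y\rangle=\Delta_p(x,y)+\Delta_p(y,z)-\Delta_p(x,z).\tag{3}$$

The metric projection $P_Qb$ is the unique minimizer of $\|b-\cdot\|$ on $Q$. The Bregman projection $\Pi_Cx$ is the unique minimizer of $\Delta_p(x,\cdot)$ on $C$, and $\Pi_\Omega$ is defined in the same way when the closed convex set $\Omega$ is nonempty. The first-order optimality conditions read
$$\langle\tilde J(b-P_Qb),\,w-P_Qb\rangle\le0\qquad(w\in Q),\tag{4}$$
$$\langle Jx-J\Pi_Cx,\,z-\Pi_Cx\rangle\le0\qquad(z\in C).\tag{5}$$

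The constant $C_q>0$ in condition (c) is, by definition, a constant for which
$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q\qquad(\xi,\eta\in E_1^*).\tag{6}$$
Such a constant exists because $E_1^*$ is $q$-uniformly smooth (Xu [17]). We use (6) in the following well-known dual form.

**Lemma 2.1.** *Let $\tau=C_q^{1-p}/p$. For $x,y\in E_1$ and $\eta\in E_1^*$,*
$$\langle\eta,x-y\rangle\le\Delta_p(x,y)+\tfrac{C_q}{q}\|\eta\|^q,\tag{7}$$
$$\tau\|x-y\|^p\le\Delta_p(x,y).\tag{8}$$

*Proof.* By Young's inequality and (6),
$$\langle Jx-\eta,y\rangle\le\tfrac1q\|Jx-\eta\|^q+\tfrac1p\|y\|^p\le\tfrac1q\|x\|^p-\langle\eta,x\rangle+\tfrac{C_q}q\|\eta\|^q+\tfrac1p\|y\|^p,$$
which rearranges to (7). Taking $\eta=C_q^{1-p}J(x-y)$ in (7) and using $(p-1)(q-1)=1$ gives (8). ∎

## 3. Main Results

Conditions (a) and (d) imply $\alpha_n/\gamma_n\to0$, and condition (iii) below is (c) rewritten. Hence the next theorem contains Theorem 1.1.

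**Theorem 3.1.** *Let $E_1,E_2,C,Q,A$ be as in Section 1, with $\Omega\ne\emptyset$, and let $u,x_1\in E_1$. Let $\alpha_n,\beta_n\ge0$ and $\gamma_n>0$ have sum $1$, and assume*

- *(i) $\alpha_n/\gamma_n\to0$;*
- *(ii) $\sum_n\alpha_n=\infty$;*
- *(iii) $0<t\le t_n\le k$, where $C_q\|A\|^qk^{q-1}<q$.*

*Then the sequence $\{x_n\}$ given by (2) converges in norm to $x^*=\Pi_\Omega u$.*

*Proof.* Write
$$h(v)=\Delta_p(u,v),\qquad g(v)=\operatorname{dist}(Av,Q),$$
$$a_n=\Delta_p(x_n,x^*),\qquad d_n=\Delta_p(x_n,x_{n+1}),\qquad\zeta_n=\tilde J(Ax_n-P_QAx_n).$$

**Step 1.** *There is $c>0$ such that, for all $n$,*
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(h(x^*)-h(x_{n+1})\big)-c\,\gamma_n\,g(x_{n+1})^p.\tag{9}$$

Substitute $Jy_n=Jx_n-t_nA^*\zeta_n$ in (2). Then (5) gives
$$\big\langle\alpha_n(Ju-Jx_{n+1})+(1-\alpha_n)(Jx_n-Jx_{n+1})-\gamma_nt_nA^*\zeta_n,\;x^*-x_{n+1}\big\rangle\le0 .$$
Applying (3) to the first two terms and using $(1-\alpha_n)d_n\ge\gamma_nd_n$, we get
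$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(h(x^*)-h(x_{n+1})\big)-\gamma_n\big[d_n+t_n\langle\zeta_n,Ax_{n+1}-Ax^*\rangle\big].\tag{10}$$

It remains to bound the bracket from below. Put $e_n=d_n+t_ng(x_n)^p$, and use (iii) to choose $\theta\in(0,1)$ with $C_q\|A\|^qk^{q-1}\le q\theta^q$. Then
$$\langle\zeta_n,Ax_n-Ax^*\rangle\ge g(x_n)^p,\qquad t_n\langle\zeta_n,Ax_n-Ax_{n+1}\rangle\le\theta e_n .$$
The first inequality is (4) with $b=Ax_n$ and $w=Ax^*$. The second is (7) with $\eta=(t_n/\theta)A^*\zeta_n$, because $\|\zeta_n\|^q=g(x_n)^p$ gives $\frac{C_q}{q}\|\eta\|^q\le t_ng(x_n)^p$. So the bracket in (10) is at least $(1-\theta)e_n$. Finally, by (8),
$$g(x_{n+1})\le g(x_n)+\|A\|\,\|x_n-x_{n+1}\|\le Me_n^{1/p},\qquad M:=t^{-1/p}+\|A\|\tau^{-1/p}.$$
This proves (9) with $c=(1-\theta)/M^p$.

**Step 2.** *For every $\varepsilon>0$ there is $\lambda\ge0$ such that*
$$h(x^*)-h(v)\le\varepsilon+\lambda\,g(v)^p\qquad\text{for all }v\in C.\tag{11}$$

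The set $K=\{v\in C:h(v)\le h(x^*)-\varepsilon\}$ is closed, convex and, by (8), bounded. Hence it is weakly compact. It misses $\Omega$, since $x^*$ minimizes $h$ on $\Omega$, so $g>0$ on $K$. Being convex and continuous, $g$ is weakly lower semicontinuous. Thus there is $\rho>0$ with $g\ge\rho$ on $K$ (any $\rho>0$ if $K$ is empty). Take $\lambda=h(x^*)/\rho^p$. Then (11) holds on $K$ because $h\ge0$, and on $C\setminus K$ by the definition of $K$.

**Step 3.** Fix $\varepsilon>0$ and take $\lambda$ from Step 2. By (i) there is $N$ such that $\lambda\alpha_n\le c\gamma_n$ for $n\ge N$. For these $n$, inserting (11) with $v=x_{n+1}$ into (9) gives
$$a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon).$$
Therefore $a_{n+1}-\varepsilon\le a_N\prod_{j=N}^n(1-\alpha_j)$, and the product tends to $0$ by (ii). As $\varepsilon$ is arbitrary, $a_n\to0$. By (8), $x_n\to x^*$. ∎

Theorem 3.1 applies in particular when $E_1$ and $E_2$ are $L_p$ spaces with $2\le p<\infty$. In Hilbert spaces one has $p=q=2$, $C_2=1$, $J=I$ and $\Pi_C=P_C$, which gives the following.

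**Corollary 3.2.** *Let $E_1,E_2$ be real Hilbert spaces, let $\Omega\ne\emptyset$, and let the weights be as in Theorem 3.1. If $0<t\le t_n\le k$ with $k\|A\|^2<2$, then for any $u,x_1\in E_1$ the sequence*
$$x_{n+1}=P_C\big(\alpha_nu+(1-\alpha_n)x_n-\gamma_nt_nA^*(I-P_Q)Ax_n\big)$$
*converges in norm to $P_\Omega u$.*

## 4. An Application

As in [14], we specialize to the constrained linear equation
$$Ax=b,\qquad x\in C,\tag{12}$$
where $b\in E_2$ is given.

**Corollary 4.1.** *Let $E_1,E_2,C,A$ be as in Section 1, and suppose that the solution set $\Omega$ of (12) is nonempty. Let the weights and step sizes be as in Theorem 3.1. Then for any $u,x_1\in E_1$ the sequence*
$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)Jx_n-\gamma_nt_nA^*\tilde J(Ax_n-b)\big)$$
*converges in norm to $\Pi_\Omega u$.*

*Proof.* Apply Theorem 3.1 with $Q=\{b\}$. ∎

**Example 4.2.** The weights $\alpha_n=(n+3)^{-1}$ and $\gamma_n=(n+3)^{-1/2}$ are admissible in Theorem 3.1, although they violate (d). However, (i) cannot be replaced by $\alpha_n\to0$ alone. Take $E_1=E_2=C=\mathbb R$, $p=2$, $A=I$, $b=0$, $u=1$, $t_n=1$ and $\alpha_n=\gamma_n=(n+2)^{-1}$. The iteration becomes $x_{n+1}=\alpha_n+(1-2\alpha_n)x_n$. Started at $x_1=\frac12$ it is constant, whereas $\Omega=\{0\}$.

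**Remark 4.3.** We close with a comparison to the earlier arguments.

1. The proof does not bound the iterates in advance, prove that residuals vanish, or examine weak cluster points of the orbit. Compactness is used once, on a fixed sublevel set that does not depend on the iteration.
2. No lemma on real sequences from [11, 12, 18] is used, and no convergence theorem is quoted. Beyond textbook facts, the only input is (6), which defines the constant in the hypothesis.
3. The uniform continuity of $J$ and $J^{-1}$ on bounded sets, the function $V_p$, and the auxiliary sequences of points in [14] are not needed. Of $x^*$ we use only that it minimizes $\Delta_p(u,\cdot)$ on $\Omega$.
4. The hypotheses $u,x_1\in C$, $\beta_n>0$ and $\limsup\gamma_n<1$ of Theorem 1.1 are removed, and $\liminf\gamma_n>0$ is relaxed to $\alpha_n/\gamma_n\to0$.

## References

[1] K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, arXiv:1202.1628.

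[2] P. Barros, R. Behling, V. Guigues, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002), 441–453.

[4] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005), 555–572.

[5] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[6] G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993), 538–543.

[7] I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, 1990.

[8] J. Deepho, P. Kumam, A modified Halpern's iterative scheme for solving split feasibility problems, Abstr. Appl. Anal. 2012, Article ID 876069.

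[9] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[10] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, 1979.

[11] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[12] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742–750.

[13] F. Schöpfer, T. Schuster, A. K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Problems 24 (2008), 055008.

[14] Y. Shehu, Strong convergence result of split feasibility problems in Banach spaces, Filomat 31:6 (2017), 1559–1571.

[15] M. Solodov, An explicit descent method for bilevel convex optimization, J. Convex Anal. 14 (2007), 227–237.

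[16] F. Wang, A new algorithm for solving the multiple-sets split feasibility problem in Banach spaces, Numer. Funct. Anal. Optim. 35 (2014), 99–110.

[17] H.-K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.

[18] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. (2) 66 (2002), 240–256.

[19] Y. Yao, M. Postolache, Y.-C. Liou, Strong convergence of a self-adaptive method for the split feasibility problem, Fixed Point Theory Appl. 2013, Article 201.
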